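# SHARP REGULARITY OF SWITCHING CURVES IN A ROUTING PROBLEM WITH UNRELIABLE MACHINES AND CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsitsiklis showed that the optimal routing of a fluid to two unreliable machines is governed by switching sets. We determine how regular these sets are, for positive failure and repair rates and under his assumption that the cost-to-go is strictly decreasing. Each set is a curve. If the capacities of the working machines are unbalanced, its slope is locally in weak $L^3$ away from the boundary, so that it is Hölder continuous of order $2/3$ there. An example shows that the slope need not be in $L^3$ and that no better modulus of continuity holds. If the capacities are balanced, the slope is square integrable and, for a fixed symmetric choice of capacities, every such curve occurs. Finally, there are costs with Lipschitz gradients for which no right-continuous regenerative control law is optimal. The examples use suitably chosen rates, and convex storage costs that depend on the state of the machines.

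Key words: Stochastic control; unreliable queueing systems; switching curves; regularity; inverse optimality.

# 1. INTRODUCTION

## Overview

Structural results on controlled queues usually assert that an optimal policy is described by a threshold or by a curve. Ref. 1 obtains such a result for a fluid routing problem with failure prone machines and general convex storage costs. It proves that the cost-to-go is convex and that the set separating the two routing decisions is closed and connected. Strict convexity, which makes this set a continuous curve, is argued in outline and then assumed. The smoothness of the curve is left undecided, although the existence of an optimal control law is seen to depend on it. This paper takes up these questions.

More is known in other models. Ref. 2 obtains switching curves for two discrete stations with linear costs, and Ref. 3 solves the one-dimensional fluid problem explicitly. Refs. 4–5 develop convexity, optimality equations and existence theory for general fluid systems. For optimal stopping of diffusions, there are conditions under which the free boundary is Lipschitz (Ref. 6). We know of no earlier modulus of continuity for the switching curves of Ref. 1.

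Our examples follow the inverse method, in which the value function is chosen first and the cost is read off from the optimality equation. Refs. 7–8 use this method to study which policies are optimal in concave discrete time problems. It is also known that any measurable control is time-optimal for some smooth nonlinear system (Ref. 9). Here the flow dynamics are fixed and linear, and the eight storage costs, one for each state of the machines, must all be convex and nondecreasing. These restrictions turn out to impose a definite amount of regularity.

## Problem Description

A lead machine divides its output between two finite buffers, each of which feeds a downstream machine. All three machines fail and are repaired at random. For a given state of the machines, the switching curve assigns to each total content $\rho=x_1+x_2$ the best difference $\varphi(\rho)=x_1-x_2$. Let $\delta$ be the capacity of the lead machine minus that of the working downstream machines. Assuming positive rates and a strictly decreasing cost-to-go, we prove the following.

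a) If $\delta\ne0$, then on compact interior arcs $\varphi$ is absolutely continuous and the set $\{|\varphi'|>\sigma\}$ has measure $O(\sigma^{-3})$ (Theorem 5.1). Nevertheless $\int|\varphi'|^3$ can be infinite, and the resulting Hölder exponent $2/3$ is sharp (Theorem 7.1).

b) If $\delta=0$, then $\varphi\in W^{1,2}$. With unit buffers and capacities $1,\frac12,\frac12$, every $W^{1,2}$ curve in the state space is a switching curve (Theorems 5.1 and 8.1).

c) Any measurable way of filling two unit buffers at full rate can be the only optimal one. Consequently, the everywhere optimal laws characterized in Ref. 1 need not exist (Theorem 7.2).

The difficulty in (a) is that optimal paths merge on the switching curve. The cost-to-go can therefore be as flat there as the cube of the distance, and the implicit function theorem gives no uniform bound. We show that merging can make the curvature small only on a small set. We then charge each steep part of the curve to an increment of one bounded monotone function.

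# 2. THE ROUTING PROBLEM AND ITS OPTIMALITY EQUATION

The buffer levels $x=(x_1,x_2)$ lie in $K=[0,N_1]\times[0,N_2]$. The *mode* $\alpha=\alpha_0\alpha_1\alpha_2\in\{0,1\}^3$ records which machines work, machine 0 being the lead machine. Machines fail and are repaired independently, at rates $p_i>0$ and $r_i>0$. We write $q_{\alpha\beta}$ for the transition rates and $q_\alpha=\sum_{\beta\neq\alpha} q_{\alpha\beta}$. The controls $\lambda=(\lambda_1,\lambda_2)$ and $\mu=(\mu_1,\mu_2)$ must keep $x$ in $K$ and satisfy

$$\dot x=\lambda-\mu,\qquad \lambda_i\ge0,\quad \lambda_1+\lambda_2\le\alpha_0\lambda^*,\quad 0\le\mu_i\le\alpha_i\mu_i^*. \tag{2.1}$$

A control has *full rates* if all the upper bounds are attained. The cost rate is $f_\alpha(x)-c\cdot\mu$, where $c_1,c_2>0$ and each $f_\alpha$ is convex, Lipschitz and nondecreasing. A choice of all these data is called a *system*.

The class $U_R$ of Ref. 1 consists of the nonanticipative, right-continuous laws with two further properties. They empty both buffers during any sojourn in mode 011 of length $\max_iN_i/\mu_i^*$, and they regenerate at $s_0=(0,011)$. Let $g^u$ be the average cost of $u$, let $g^*$ be the optimal average cost, and let $T_1$ be the time of the first entrance (or return) to $s_0$. The cost-to-go is

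$$V^*_\alpha(x)=\inf_{u\in U_R}E_{x,\alpha}\int_0^{T_1}\big(f_{\alpha(t)}(x(t))-c\cdot\mu(t)-g^*\big)\,dt .$$

We use the following results of Ref. 1, numbered as in the report.

- $ET_1$ is bounded, and $g^*=\inf_{U_R}g^u$. Starting from $s_0$, the expected cost up to $T_1$ equals $g^uET_1$ (Theorems 3.2–3.4).
- $V^*_\alpha$ is convex and Lipschitz, $V_\alpha^*+c\cdot x$ is nondecreasing, and $V^*(s_0)=0$ (Theorems 5.1, 5.2 and Lemma 4.1).
- For each $\epsilon>0$, a single law attains the infimum within $\epsilon$ from all initial states (Lemma 7.2).

The switching structure in Section 8 of Ref. 1 rests on the following assumption, which holds, for instance, when $f\equiv0$.

**(D)** Each $V^*_\alpha$ is strictly decreasing in each variable.

Consider the equation

$$V_\alpha(x)=\min\int_0^\infty e^{-q_\alpha t}\big[F_\alpha(x(t))-c\cdot\mu(t)\big]dt,\qquad F_\alpha=f_\alpha-g+\sum_{\beta\ne\alpha} q_{\alpha\beta}V_\beta . \tag{2.2}$$

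The minimum is over deterministic measurable controls in the fixed mode $\alpha$, with $x(0)=x$. It is attained, by weak compactness. Piecewise constant controls give the same infimum, since averaging a control over short intervals keeps the path in the convex set $K$.

Put $W_\alpha=V_\alpha+c\cdot x$. Integration by parts turns (2.2) into

$$W_\alpha(x)=\min\int_0^\infty e^{-q_\alpha t}\big[R_\alpha(x(t))-c\cdot\lambda(t)\big]dt,\qquad R_\alpha=f_\alpha-g+\sum_{\beta\ne\alpha} q_{\alpha\beta}W_\beta. \tag{2.3}$$

If the $W_\beta$ are nondecreasing and $\alpha_0=0$, the minimum is attained by draining as fast as possible:

$$W_\alpha(x)=\int_0^\infty e^{-q_\alpha t}R_\alpha\big((x_1-\alpha_1\mu_1^*t)^+,(x_2-\alpha_2\mu_2^*t)^+\big)\,dt. \tag{2.4}$$

**Proposition 2.1:** The pair $(g^*,V^*)$ solves (2.2). If $(g,V)$ is a continuous solution with all $W_\alpha$ nondecreasing, then $g=g^*$ and $V-V^*$ is constant.

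**Proof:** The first assertion is the usual conditioning on the first jump (Ref. 10). The control before the jump is deterministic. The expected cost after the jump is at least $V^*$, and can be brought uniformly close to $V^*$. Only mode 011 needs comment. Applied at $s_0$, the argument gives $0=V^*(s_0)=F_{011}(0)/q_{011}$, so stopping the integral at the origin does not change it. The obligation to empty the buffers costs nothing, because the fastest draining is optimal.

For the second assertion, let $V-V^*$ attain its maximum $M$ at $(x,\alpha)$. Let $x(\cdot)$ be optimal for $V^*$ from this state. Using the same path for $V$,

$$M\le\frac{g^*-g}{q_\alpha}+\int_0^\infty e^{-q_\alpha t}\sum_{\beta\ne\alpha} q_{\alpha\beta}(V_\beta-V^*_\beta)(x(t))\,dt\le\frac{g^*-g}{q_\alpha}+M .$$

Thus $g\le g^*$, and by symmetry $g=g^*$. Equality now shows that the maximum is attained along the whole path, in all neighboring modes. Taking $t=0$ and iterating, it is attained at $x$ in every mode. Taking the draining path of mode 011, it is attained at the origin in every mode. The same holds for the minimum of $V-V^*$. ∎

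**Lemma 2.1:** Let $x(\cdot)$ be optimal in (2.2) for $V^*$. For almost every $t$, the control minimizes $(V^*_\alpha)'(x(t);\lambda-\mu)-c\cdot\mu$ among the controls (2.1) whose direction is feasible at $x(t)$. Under (D), $\lambda_1+\lambda_2=\alpha_0\lambda^*$ for almost all $t$ with $x(t)\ne N=(N_1,N_2)$.

**Proof:** Using a constant control for a short time shows that the expression is at least $q_\alpha V^*_\alpha-F_\alpha$. Differentiating the principle of optimality along $x(\cdot)$ gives equality almost everywhere. Directional derivatives are sublinear, and (D) gives $(V_\alpha^*)'(x;e_i)<0$ when $x_i<N_i$. Hence any unused input capacity would allow a strict improvement. ∎

# 3. STRICT CONVEXITY OF $V^*$

A function is *strongly convex* if it remains convex after subtracting $m|x|^2$, for some $m>0$. We show that the boundaries of $K$ create strong convexity, whatever the storage costs.

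**Theorem 3.1:** Assume (D). Then $V^*_\alpha$ is strongly convex if $\alpha_0=0$, and $F_\alpha$ is strongly convex if $\alpha_0=1$. Every $V^*_\alpha$ is strictly convex.

**Proof:** Consider first mode 100, and drop the subscript. No motion is possible from $N$, so $V^*(N)=F(N)/q$. Filling at full speed gives $V^*(N-\epsilon e_i)\le V^*(N)+O(\epsilon^2)$.

By Lemma 2.1, an optimal path from $x$ is at $N$ at time $T=(N_1+N_2)/\lambda^*$. If $x_i\ge\epsilon$, use its control up to time $T$ starting from $x-\epsilon e_i$. Since $R$ is nondecreasing, (2.3) yields

$$W(x-\epsilon e_i)-W(x)\le e^{-qT}\big(W(N-\epsilon e_i)-W(N)\big)\le-e^{-qT}c_i\epsilon+O(\epsilon^2).$$

For convex nondecreasing $A$ and $B$, write $A\succeq B$ if $A-\kappa B$ is convex and nondecreasing for some $\kappa>0$. We have shown that $W_{100}\succeq x_1+x_2$. The relation is transitive, and $A\succeq B$, $A\succeq B'$ imply $A\succeq B+B'$. Also, $R_\alpha\succeq W_\beta$ for neighboring modes.

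The linear map $R_\alpha\mapsto W_\alpha$ in (2.4) preserves convex nondecreasing functions. If $\alpha_i=0$, it divides any function of $x_i$ by $q_\alpha$. If $\alpha_i=1$, it sends $x_i$ to a function of $x_i$ with zero derivative at 0 and second derivative $e^{-q_\alpha x_i/\mu_i^*}/\mu_i^*$. That function is $\succeq x_i^2$. We obtain, successively,

$$W_{000}\succeq x_1+x_2;\qquad W_{010}\succeq x_1^2+x_2,\quad W_{001}\succeq x_1+x_2^2;$$

$$W_{000},\,W_{011}\succeq|x|^2;\qquad W_{010},\,W_{001}\succeq|x|^2 .$$

This proves the first assertion. If $\alpha_0=1$, then $F_\alpha$ is the sum of $p_0V^*_{0\alpha_1\alpha_2}$ and a convex function, so it is strongly convex. Optimal paths from distinct points remain distinct for a positive time. Averaging them in (2.2) gives strict convexity of $V_\alpha^*$. ∎

**Corollary 3.1:** Under (D), optimal paths use full rates at almost all times spent in the interior of $K$.

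**Proof:** Lemma 2.1 covers $\lambda$. Since $W_\alpha$ is nondecreasing and strictly convex, $W'_\alpha(x;-e_i)<0$ in the interior. Raising $\mu_i$ therefore strictly lowers the expression in Lemma 2.1. ∎

Assume (D) and let $\alpha_0=1$. By Theorem 3.1, $V^*_\alpha$ has a unique minimizer $X_\alpha(\rho)$ on each segment $K\cap\{x_1+x_2=\rho\}$, and this minimizer is continuous in $\rho$. It traces the switching curve of Ref. 1. We write $\varphi_\alpha(\rho)$ for the value of $x_1-x_2$ at $X_\alpha(\rho)$, and put

$$\delta_\alpha=\lambda^*-\alpha_1\mu_1^*-\alpha_2\mu_2^* .$$

# 4. AN AUXILIARY DETERMINISTIC PROBLEM

When $\delta_\alpha\neq0$, the total content can serve as a clock, and routing becomes a scalar problem with a speed limit. Let $F(t,y)-my^2$ be convex on $\mathbb R^2$, where $m>0$. Let $Z$ be convex on $\mathbb R$ and let $q\ge0$. Define

$$U(t,y)=\min\Big\{\int_t^Te^{-qs}F(s,y(s))\,ds+Z(y(T)):\ y(t)=y,\ |\dot y|\le1\Big\}. \tag{4.1}$$

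The optimal path $Y_{t,s}(y)$ is unique. For $t<T$, the function $U(t,\cdot)$ is strictly convex and coercive. Its minimizer $\varphi(t)$ is continuous in $t$.

**Lemma 4.1:** Let $F$ and $Z$ be smooth.

a) $P=U_y$ exists and, for $t\le t'\le T$,

$$P(t,y)=\int_t^{t'}e^{-qs}F_y(s,Y_{t,s}(y))\,ds+P(t',Y_{t,t'}(y)). \tag{4.2}$$

b) Optimal paths have velocity $1$ below the graph of $\varphi$ and $-1$ above it.

c) If $y<\tilde y$, then $Y_{t,s}(\tilde y)-Y_{t,s}(y)$ is nonnegative and nonincreasing in $s$. In particular, $P(t,\cdot)$ is locally Lipschitz.

**Proof:** Translating the optimal path gives a smooth function touching the convex function $U(t,\cdot)$ from above. This proves (4.2) for $t'=T$, and hence for all $t'$.

Suppose an optimal path lies below $\varphi$ on $[s_1,s_2]$. Add $\epsilon(1-\dot y)$ to its velocity there. The derivative of the cost at $\epsilon=0$ is $\int_{s_1}^{s_2}(1-\dot y)P\,ds$, and it must be nonnegative. Since $P<0$, we get $\dot y=1$. The other case is symmetric.

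Finally, of two distinct paths, either the upper one is above $\varphi$ or the lower one is below it. Thus (b) implies (c). ∎

The next result is the main estimate. Its constant does not involve upper bounds on second derivatives, so it will survive the removal of smoothness.

**Proposition 4.1:** Let $F$ and $Z$ be smooth. Suppose that $|\varphi|\le\nu$ on $[0,T)$ and that $|\nabla F|\le L$ on $[0,T]\times[-\nu-T,\nu+T]$. Then $\varphi$ is absolutely continuous on $[0,T/3]$, and

$$\big|\{t\in[0,T/3]:|\varphi'(t)|>\sigma\}\big|\le C\sigma^{-3},\qquad\sigma>0,$$

where $C$ depends only on $m,q,\nu,L,T$.

**Proof:** The positive constants $C,C_1,\kappa$ below depend only on these quantities. It is enough to treat $\sigma\geq C$.

*Step 1: Decomposition.* Let $a(t)$ minimize $F(t,\cdot)$, and put $k(t)=F(t,a(t))$. Then $a$ is smooth, $k$ is convex and $k'=F_t(t,a(t))$. The continuous function $G(t)=F_y(t,\varphi(t))$ has the sign of $\varphi-a$. Along the optimal path $y(\cdot)$ from $(t,\varphi(t))$,

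$$P(s,y(s))=-\int_t^se^{-q\tau}F_y(\tau,y(\tau))\,d\tau. \tag{4.3}$$

Suppose that $G(t)=0$ and $a'(t)>1$. Just after $t$ we have $y<a$, so (4.3) is positive and $\varphi<y<a$. Thus $t$ is isolated from the right in $\{G=0\}$. The same holds if $a'(t)<-1$. Therefore $|a'|\le1$ on $\{G=0\}$, outside a countable set.

Let $(t_0,t_1)$ be a component of $\{0<t<2T/3:G(t)>0\}$. Components with $G<0$ are symmetric. Put $u(t)=\varphi(t)-t$. For $t$ in the component, (4.3) shows that $y<\varphi$ just after $t$. Hence $\dot y=1$ there, and $u(s)>u(t)$ for $s$ just after $t$. It follows that $u$ is strictly increasing on $[t_0,t_1]$, and that $y(\cdot)$ keeps velocity 1 until $t_1$.

Write $\hat F(s,z)=F(s,s+z)$ and $\pi(z)=P(t_1,t_1+z)$. Then

$$\int_t^{t_1}e^{-qs}\hat F_z(s,z)\,ds+\pi(z)=0\qquad\text{at }z=u(t). \tag{4.4}$$

Near any point of this graph with $t_0<t<t_1$, the left side is Lipschitz, increases at a positive rate in $z$, and decreases at a positive rate in $t$. So $u$ is locally bi-Lipschitz, and almost everywhere

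$$G(t)=u'(t)\Big[\int_t^{t_1}e^{-q(s-t)}\hat F_{zz}(s,u(t))\,ds+e^{qt}\pi'(u(t))\Big]. \tag{4.5}$$

On each component, $\varphi$ is monotone and locally Lipschitz. If both endpoints are zeros of $G$, its variation there is $|a(t_1)-a(t_0)|$. Off the components, $\varphi=a$. Hence $\varphi$ is absolutely continuous, with $|\varphi'|\le1$ almost everywhere on $\{G=0\}$.

If $t_1=2T/3$, then (4.5) and $\hat F_{zz}\ge2m$ give $u'\le C$ for $t\le T/3$. We may therefore assume that $G(t_1)=0$.

*Step 2: The curvature is seldom small.* Let $0<h\le T/3$ and $Y=Y_{t_1,t_1+h}$. By Lemma 4.1,

$$P(t_1,\tilde y)-P(t_1,y)\ge2me^{-qT}h\,\big(Y(\tilde y)-Y(y)\big),\qquad y<\tilde y .$$

Moreover, $0\le Y'\le1$ and $|Y(y)-y|\le h$. Thus $\int(1-Y')\,dy\le2h$, and $Y'\ge1/2$ outside a set of measure at most $4h$. On the bounded interval $[-\nu-T,\nu]$, which contains the range of $u$, we obtain

$$|\{z:\pi'(z)<\theta\}|\le C\theta\quad(\theta>0),\qquad \pi(\tilde z)-\pi(z)\ge\kappa(\tilde z-z)^2\quad(z<\tilde z). \tag{4.6}$$

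The second inequality follows from the first with $\theta=(\tilde z-z)/2C$.

By (4.5), $G\ge u'\pi'(u)$. If $u'>\sigma$ and $Gu'\le B$, then $\pi'(u)<B/\sigma^2$. By (4.6), the image of these times under $u$ has measure at most $CB/\sigma^2$. Therefore, for every $B>0$,

$$|\{t\in(t_0,t_1):u'>\sigma,\ Gu'\le B\}|\le CB\sigma^{-3}. \tag{4.7}$$

*Step 3: Use of joint convexity.* We have $\hat F_z(t,u(t))>0>\hat F_z(t_1,u(t))$. Choose $\tau\in(t,t_1)$ with $\hat F_z(\tau,u(t))=0$. At this point $\hat F_s=k'(\tau)\le k'(t_1)$. Convexity gives $\hat F_{sz}^2\le\hat F_{ss}\hat F_{zz}$. Integrating along $z=u(t)$, the Cauchy–Schwarz inequality and (4.5) yield

$$G^2=\Big(\int_t^\tau\hat F_{sz}\,ds\Big)^2\le\int_t^\tau e^{q(s-t)}\hat F_{ss}\,ds\int_t^\tau e^{-q(s-t)}\hat F_{zz}\,ds\le e^{q(t_1-t_0)}\big(k'(t_1)-\hat F_s(t,u(t))\big)\frac G{u'} .$$

The difference in parentheses is bounded by $C$. Hence $Gu'\le C$, and (4.7) disposes of a component with $t_0=0$. For the remaining components $G(t_0)=0$, and the same inequality gives

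$$\hat F_s(t,u(t))+Gu'\le k'(t_0)+B,\qquad B=k'(t_1)-k'(t_0)+C_1(t_1-t_0). \tag{4.8}$$

Since $k'$ is monotone, the numbers $B$ of all these components sum to at most $2L+C_1T$.

*Step 4: The estimate on one component.* Put $u_0=u(t_0)$ and $v(t)=(u(t)-u_0)/(t-t_0)$. The gradient of $\hat F$ at $(t_0,u_0)$ is $(k'(t_0),0)$. Monotonicity of the gradient gives $\hat F_s(t,u(t))+Gv\ge k'(t_0)$. With (4.8), this yields

$$G(u'-v)\le B. \tag{4.9}$$

The left side of (4.8) is the derivative of $\hat F(t,u(t))$. Integrating it, and using the supporting plane at $(t_0,u_0)$, we find

$$0\le\hat F(t,u(t))-k(t)\le B(t-t_0). \tag{4.10}$$

Now let $z=u(s)$ with $t_0<s<t$. Subtract (4.4) at time $t$ from (4.4) at time $s$. Convexity and (4.6) give

$$\int_s^te^{-q\tau}\hat F_z(\tau,z)\,d\tau\ge\kappa(u(t)-z)^2 .$$

Integrate over $z\in(u_0,u(t))$ and exchange the integrals. Since $\hat F(\tau,u_0)\ge k(\tau)$, (4.10) implies

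$$\frac\kappa3(u(t)-u_0)^3\le\int_{t_0}^te^{-q\tau}\big[\hat F(\tau,u(\tau))-\hat F(\tau,u_0)\big]d\tau\le\frac B2(t-t_0)^2 .$$

Thus $v^3\le CB/(t-t_0)$, and $\{v>\sigma/2\}$ has measure at most $CB\sigma^{-3}$. Where $u'>\sigma$ and $v\le\sigma/2$, inequality (4.9) gives $Gu'\le2B$, so (4.7) applies. Therefore $\{u'>\sigma\}$ has measure at most $CB\sigma^{-3}$ within the component. Summing over the components completes the proof. ∎

# 5. REGULARITY OF THE SWITCHING CURVES

**Theorem 5.1:** Assume (D), and let $\alpha_0=1$.

a) Suppose that $\delta_\alpha\ne0$. Let $I$ be a compact interval on which $X_\alpha$ lies in the interior of $K$. Then $\varphi_\alpha$ is absolutely continuous on $I$, and there is a constant $C$ such that, for $\sigma>0$ and $\rho,\tilde\rho\in I$,

$$|\{\rho\in I:|\varphi_\alpha'(\rho)|>\sigma\}|\le C\sigma^{-3},\qquad|\varphi_\alpha(\rho)-\varphi_\alpha(\tilde\rho)|\le C|\rho-\tilde\rho|^{2/3}.$$

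In particular, $\varphi_\alpha'\in L^p(I)$ for $1\le p<3$.

b) If $\delta_\alpha=0$, then $\varphi_\alpha\in W^{1,2}[0,N_1+N_2]$.

**Proof:** Write $V=V^*_\alpha$, $q=q_\alpha$ and $F=F_\alpha-\sum_ic_i\alpha_i\mu_i^*$.

a) The assertion is local. Near a given interior point of the curve, use the coordinates

$$t=\frac{x_1+x_2}{\delta_\alpha}+\text{const},\qquad y=\frac{x_1-x_2+(\alpha_1\mu_1^*-\alpha_2\mu_2^*)t}{\lambda^*}+\text{const}.$$

Full rates correspond exactly to $\dot t=1$, $|\dot y|\le1$. Choose $\nu$, $T$ and the constants so that:

- the given point is $(T/6,0)$;
- the curve satisfies $|y|<\nu$ for $0\le t\le T$;
- the rectangle $[0,T]\times[-\nu-T,\nu+T]$ is interior to $K$.

By Theorem 3.1, $F-my^2$ is convex on this rectangle for some $m>0$. Extend it to a convex Lipschitz function on $\mathbb R^2$, and extend $Z=e^{-qT}V(T,\cdot)$ likewise to $\mathbb R$. By Corollary 3.1, the function (4.1) equals $e^{-qt}V$ for $|y|\le\nu$. Its minimizer $\varphi$ is therefore the switching curve.

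Mollify $F-my^2$ and $Z$. The resulting value functions converge uniformly to $U$. By strict convexity of $V$, their minimizers eventually lie in $[-\nu,\nu]$ and converge to $\varphi$. Proposition 4.1 applies to them with a common constant. Integrating its bound shows that the absolute slope of each minimizer has integral at most $C|E|^{2/3}$ over any measurable $E\subset[0,T/3]$. In the limit,

$$\sum_i|\varphi(b_i)-\varphi(a_i)|\le C\Big(\sum_i(b_i-a_i)\Big)^{2/3}$$

for all finite families of disjoint intervals $(a_i,b_i)\subset[0,T/3]$. This gives absolute continuity, the Hölder bound, and $\int_E|\varphi'|\le C|E|^{2/3}$. Taking $E=\{|\varphi'|>\sigma\}$ gives the remaining estimate.

b) Now a constant path with full rates is feasible, so $qV\le F$ on $K$. Suppose that $x=X_\alpha(\rho)$ is interior. By Corollary 3.1, an optimal path from $x$ stays for a short time $h$ on the segment $x_1+x_2=\rho$, where $V\ge V(x)$. Hence

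$$(1-e^{-qh})V(x)\ge\int_0^he^{-qt}F(x(t))\,dt,$$

and $qV(x)\ge F(x)$. It follows that $x$ is the minimizer $\tilde X(\rho)$ of $F$ on that segment.

The function $k(\rho)=F(\tilde X(\rho))$ is convex and Lipschitz. For $a<b$, strong convexity of $F$ gives

$$\frac m2|\tilde X(b)-\tilde X(a)|^2\le k(a)+k(b)-2k\Big(\frac{a+b}2\Big)\le\frac{b-a}2\big(k'(b-)-k'(a+)\big).$$

Thus $\sum|\Delta\tilde X|^2/\Delta\rho$ is bounded over all partitions, which means that $\tilde X\in W^{1,2}$.

For every $\rho$, the point $X_\alpha(\rho)$ is either $\tilde X(\rho)$ or an endpoint of the segment. So $\varphi_\alpha$ is a continuous selection from three $W^{1,2}$ functions. By the intermediate value theorem, its increment on an interval is at most the sum of their variations there. This proves (b). ∎

# 6. SYSTEMS WITH A PRESCRIBED COST-TO-GO

We now prepare the examples. From here on, $N_1=N_2=\lambda^*=1$, $\mu_1^*=\mu_2^*=\bar\mu\le1/2$ and $c_1=c_2=c$. We use the coordinates $t=x_1+x_2$ and $y=x_1-x_2$, so that $K=\{|y|\le\min(t,2-t)\}$. We write $\partial_i$ for $\partial/\partial x_i$.

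Let $V$ be $C^1$, with $-c\le\partial_iV\le0$. The minimum of $\nabla V\cdot(\lambda-\mu)-c(\mu_1+\mu_2)$ over the controls (2.1), ignoring the state constraint, is $-\mathcal H_\alpha V$, where

$$\mathcal H_\alpha V=\alpha_0(|V_y|-V_t)+\bar\mu\sum_{i=1}^2\alpha_i(\partial_iV+c).$$

Call such a $V$ *attainable* in mode $\alpha$ if, from each point, some control keeps the state in $K$ and attains this minimum at almost all times.

**Lemma 6.1:** Let $V_\alpha$ be attainable in mode $\alpha$, for each $\alpha$. Suppose that the functions

$$f_\alpha=\mathcal H_\alpha V_\alpha+\sum_{\beta\ne\alpha} q_{\alpha\beta}(V_\alpha-V_\beta) \tag{6.1}$$

are convex, Lipschitz and nondecreasing. Then, for the system with these costs, $g^*=0$ and $V^*-V$ is constant.

**Proof:** With $g=0$ we have $F_\alpha=\mathcal H_\alpha V_\alpha+q_\alpha V_\alpha$. Integrating the derivative of $e^{-q_\alpha s}V_\alpha(x(s))$ shows that every control in (2.2) costs at least $V_\alpha(x)$. An attaining control gives equality. Apply Proposition 2.1. ∎

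We use two standard choices. For $\alpha_0=0$ and a constant $M\geq1$, let

$$V_\alpha^\downarrow=-ct+\sum_{i=1}^2\big[x_i^2+x_i^3+M(1-\alpha_i)(x_i+x_i^2)\big].$$

For large $c$ this function is strictly decreasing. It is attainable by the fastest draining, because $\partial_iV_\alpha^\downarrow=-c$ when $\alpha_i=1$ and $x_i=0$.

For $\alpha_0=1$ and $\delta_\alpha>0$, let $V^\uparrow=|y|^3+\frac43(2-t)^3$. Its partial derivatives $\partial_iV^\uparrow$ are negative on $K$, except at $(1,1)$ where they vanish. For large $c$ it is attainable: feed the lower buffer at full rates, follow the diagonal once it is reached, and rest at $(1,1)$ with $\lambda_i=\mu_i=\alpha_i\bar\mu$. Moreover,

$$\mathcal H_\alpha V^\uparrow=3y^2+3\bar\mu(\alpha_1-\alpha_2)y|y|+4\delta_\alpha(2-t)^2+\text{const}$$

is strongly convex and $C^{1,1}$.

We always take $p_0=p_1=p_2=r_1=r_2=\epsilon$, with $\epsilon M\le1/4$. If the four modes with $\alpha_0=0$ use $V_\alpha^\downarrow$, their costs (6.1) are

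$$f_\alpha=a_{\alpha_1}(x_1)+a_{\alpha_2}(x_2)+r_0(V_\alpha-V_{1\alpha_1\alpha_2}), \tag{6.2}$$

where $a_0(x)=\epsilon M(x+x^2)$ and $a_1(x)=\bar\mu(2x+3x^2)-a_0(x)$. For $\bar\mu\ge1/4$, both functions have strictly positive first and second derivatives on $[0,1]$.

**Proposition 6.1:** Let $F$ be strongly convex on $\mathbb R^2$. Suppose that, for some $\Lambda$, every 1-Lipschitz function $y(\cdot)$ and every $\eta$ satisfy

$$\int_{-1}^3\big[F(s,y(s)+\eta)+F(s,y(s)-\eta)-2F(s,y(s))\big]ds\le\Lambda\eta^2. \tag{6.3}$$

Let $\varphi$ be the minimizer of (4.1) with $T=2$, $q=0$, $Z=0$, and suppose that $|\varphi(t)|\le\min(t,2-t)$. Then some system with $\bar\mu=1/4$ satisfies (D), has a $C^{1,1}$ cost-to-go, and has $\varphi_{100}=\varphi$. If $F$ is $C^{1,1}$, so are its costs.

**Proof:** Suppose first that $F$ is smooth. Translating an optimal path and using (6.3) shows that $P$ is $\Lambda$-Lipschitz in $y$. By (4.2), $P$ is then locally Lipschitz in $t$. The principle of optimality gives

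$$U_t=|U_y|-F. \tag{6.4}$$

So $\nabla U$ is Lipschitz on bounded subsets of $[0,2]\times\mathbb R$, with constants depending only on $\Lambda$ and on local bounds for $\nabla F$. Mollification preserves (6.3) on $[0,2]$. Hence this regularity and (6.4) hold without smoothness.

Adding an affine function of $t$ to $F$ does not change $\varphi$. First arrange that $F(2,0)=0$. Then $\nabla U(2,0)=0$, and $|\nabla U|\le C(2-t)$ on $K$. Next add $A(2-t)$ to $F$, which adds $A(2-t)^2/2$ to $U$. For large $A$, we have $\partial_iU\le-(2-t)$ on $K$.

For large $c$, the function $U$ is attainable in mode 100. Indeed, follow the optimal path of (4.1), with $\lambda_{1,2}=(1\pm\dot y)/2$, until $t=2$, and then rest. By (6.4), $U_y\dot y=-|U_y|$ along this path. The levels are nondecreasing. If $x_1>1$, then $y>2-t\ge\varphi(t)$ and so $\dot x_1=0$. Thus $x_1$ never exceeds 1, and likewise for $x_2$.

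Take $V_{100}=U$. Use $V^\uparrow$ in the other modes with $\alpha_0=1$, and $V^\downarrow_\alpha$, with $M=1$, in the modes with $\alpha_0=0$. By (6.4), $\mathcal H_{100}U=F$. For $\alpha_0=1$, the cost (6.1) therefore has the form

$$(\text{a strongly convex Lipschitz function})+\epsilon\,(\text{a }C^{1,1}\text{ function})+\epsilon ct+\text{const},$$

where the functions in parentheses do not depend on $\epsilon$ or $c$.

Choose $\epsilon$ small enough to make these costs convex. Then choose $c$ large enough to make them increasing and to meet the earlier requirements. Finally, choose $r_0$ small enough to make (6.2) convex and increasing. Lemma 6.1 completes the proof. ∎

# 7. EXAMPLES IN THE UNBALANCED CASE

Our first example shows that Theorem 5.1(a) is sharp. Note that $\delta_{100}=1$.

**Theorem 7.1:** Let $\omega$ be a positive function with $\omega(h)=o(h^{2/3})$ as $h\downarrow0$. There is a system satisfying (D) such that $X_{100}(\rho)$ is interior for $0<\rho<2$, and

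$$\int_{1/2}^{3/2}|\varphi_{100}'|^3\,d\rho=\infty,\qquad\sup_{1/2\le\rho<\tilde\rho\le3/2}\frac{|\varphi_{100}(\tilde\rho)-\varphi_{100}(\rho)|}{\omega(\tilde\rho-\rho)}=\infty .$$

**Proof:** We build a convex function with bounded gradient that produces steep arcs at $n+1$ different scales. We then add up small copies of such functions.

*Step 1: The profile.* Fix $n\ge2$, and put $\gamma=2^{-n}$ and $d=10/\gamma$. Let $E_k=[4^{-k},2\cdot4^{-k}]$ for $0\le k\le n$. Define a convex function $\psi$, with $\psi(0)=0$, as follows. Its derivative equals $2^{-k}$ on $E_k$, interpolates linearly between these intervals, equals $\gamma$ to the left of $E_n$, and equals 1 to the right of $E_0$. Set

$$\Pi(s,z)=\max\{-2s-d,\ \ \psi(z)-s,\ \ -\gamma z,\ \ s-d\}.$$

This function is convex, with $|\Pi_s|\le2$, $|\Pi_z|\le1$ and $\Pi(0,0)=0$. If $|s|\ge d+|z|$, then $\Pi(s,z)=\Pi(s,0)$. If $|s|\ge d$, then $\Pi(s,\cdot)$ is minimized at 0.

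Let $\zeta(s)$ be the minimizer in $z$ of

$$\tilde U(s,z)=\frac{|z|^3}3+\int_s^\infty\big[\Pi(s',z)-\Pi(s',0)\big]ds' .$$

Since $\tilde U\ge|z|^3/3-2d|z|$ and $\tilde U(s,0)=0$, we have $|\zeta|\le\sqrt{6d}\le d-1$.

For $0\le z\le2$, the four pieces of $\Pi$ are active in the order listed. The breakpoints are $s_1=-d-\psi$, $s_2=\psi+\gamma z$ and $s_3=d-\gamma z$. For $s_1\le s\le s_2$, therefore,

$$\tilde U_z=\psi'(z)(s_2-s)-Q(z),\qquad Q(z)=10-z^2-\gamma\psi(z)-2\gamma^2z\in[4,10].$$

The number $s(z)=s_2-Q(z)/\psi'(z)$ lies in $[-d,s_2]$. Hence $\zeta(s(z))=z$.

On $E_k$, put $G=2^{-k}\ge\gamma$. Since $z\le2G^2$,

$$0<s'(z)=G+\gamma+\frac{2z+\gamma G+2\gamma^2}G\le9G .$$

Thus $\zeta$ increases by $G^2$ on the interval $s(E_k)$, whose length is at most $9G^3$. These $n+1$ intervals are disjoint, because their images under $\zeta$ are. On each of them,

$$|\Delta\zeta|^3/|\Delta s|^2\ge1/81. \tag{7.1}$$

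*Step 2: The running cost.* For $j\ge1$, take $n=2^j$, $b=2^{-j}$ and $t_j=\frac12+2^{-j}$. The intervals $I_j=[t_j-2^{-j-3},t_j+2^{-j-3}]$ are disjoint. For a small $\ell=\ell_j$, define $\tau$ by $\ell^3/\tau^2=b$. Then $\tau/\ell=\sqrt{\ell/b}\to0$ as $\ell\to0$. Put

$$\Pi_j(t,y)=\frac{\ell^3}\tau\,\Pi\Big(\frac{t-t_j}\tau,\frac y\ell\Big),\qquad F=t^2+y^2+\sum_j\Pi_j .$$

With $\bar s=2d+1$, we require

$$\ell\le b,\qquad 2\bar s\tau\le\ell,\qquad\bar s\tau+\tau/\ell+(d+1)\ell\le2^{-j-3}. \tag{7.2}$$

The partial derivatives of $\Pi_j$ are then bounded by $2b$, so the series converges and $F$ is strongly convex. Also, $\Pi_j$ does not depend on $y$ when $t\notin I_j$ and $|y|\le1$.

We check (6.3). In the variables $(s,z)$, a 1-Lipschitz path has slope at most $1/4$. Any two pieces of $\Pi$ agree on a graph $s=e(z)$, where $e$ is 2-Lipschitz. For $0<\eta\le1$, the segment $\{s\}\times[z(s)-\eta,z(s)+\eta]$ meets a given graph during a time at most $8\eta$. At such times, the second difference of $\Pi$ is at most $2\eta$.

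At other times, a single piece is active on the segment. The second difference is then at most $\|\psi''\|_\infty\eta^2$, and it vanishes unless $|s|\le d+2$. The integral of the second difference is thus at most $C_n\eta^2$. Applying this to translates of the path extends it to all $\eta$. After rescaling, $\Pi_j$ contributes $C_n\ell$ to $\Lambda$. We require $C_n\ell\le2^{-j}$, and (6.3) follows.

*Step 3: The curve.* Let $U$ and $\varphi$ be as in Proposition 6.1, with $\varphi(2)=0$. If $F(s,\cdot)$ is minimized at 0 for all $s\in[t,t']$, then

$$|\varphi(t)|\le\big(|\varphi(t')|-(t'-t)\big)^+. \tag{7.3}$$

To see this, consider the problem on $[t,t']$ with free initial point and terminal cost $U(t',\cdot)$. Projecting a path onto the interval between 0 and $\varphi(t')$ does not increase its cost. Neither does replacing it by the path nearest to 0 with the same endpoint. Uniqueness of the optimal path gives (7.3). This applies on any interval disjoint from the interiors of the windows $[t_j-\bar s\tau,t_j+\bar s\tau]$.

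Suppose that $\varphi$ vanishes at the right endpoint of $I_j$, as it does for $j=1$. From $(t_j+\bar s\tau,y)$, with $|y|\le(d+1)\ell$, it is optimal to move to 0 at unit speed and wait there. None of the $\Pi_i$ depends on $y$ along these paths. Hence $U(t_j+\bar s\tau,y)=|y|^3/3+\text{const}$ for such $y$.

Inside the window, a path changes $z$ by at most $2\bar s\tau/\ell\le1$, and the term $y^2$ costs $O(\tau\ell^2)$. For $|s|\le\bar s$ and $|z|\le d$, we obtain

$$\ell^{-3}U(t_j+\tau s,\ell z)=\tilde U(s,z)+(\text{a function of }s)+O(\tau/\ell).$$

The error constant depends only on $n$. By strict convexity, as $\ell\to0$,

$$\varphi(t_j+\tau s)/\ell\to\zeta(s)\quad\text{uniformly for }|s|\le\bar s, \tag{7.4}$$

at a rate that does not depend on the other $\ell_i$.

For small $\ell$, we thus have $|\varphi|\le d\ell$ in the window. By (7.2) and (7.3), $\varphi$ vanishes at the right endpoint of $I_{j+1}$, and the induction continues. Continuity and (7.3) show that $\varphi=0$ outside $[1/2,17/16]$ and that $|\varphi|\le1/4$ everywhere. Proposition 6.1 now gives a system with this switching curve.

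*Step 4: The lower bounds.* By Theorem 5.1, $\varphi$ is absolutely continuous. Jensen's inequality, (7.1) and (7.4) give, for small enough $\ell_j$,

$$\int_{I_j}|\varphi'|^3\ge\frac{\ell^3}{\tau^2}\cdot\frac n{81}=\frac1{81}.$$

Summing over $j$ proves the first assertion. On the interval corresponding to $s(E_0)$, of length $h\le9\tau$, the increment of $\varphi$ is at least $\ell/2=(b\tau^2)^{1/3}/2$. This exceeds $j\,\omega(h)$ if $\ell_j$ is small enough. ∎

The next example concerns the existence of optimal laws.

**Theorem 7.2:** Let $\theta:[0,2]\to[0,1]$ be measurable, with $\int_0^2\theta=1$. There is a system satisfying (D), with $C^{1,1}$ costs, such that

$$X_{100}(\rho)=\Big(\int_0^\rho\theta,\ \int_0^\rho(1-\theta)\Big).$$

If $\theta$ is not almost everywhere equal to a right-continuous function on $[0,2)$, then $g^u>g^*$ for every $u\in U_R$.

**Proof:** We use the following extension theorem (Ref. 11). Suppose that values $\Gamma(a)$ and vectors $\xi(a)$, given on a subset of $\mathbb R^2$, satisfy

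$$\Gamma(a)-\Gamma(b)-\xi(b)\cdot(a-b)\ge|\xi(a)-\xi(b)|^2/(2L)$$

for all $a,b$ in that subset. Then they are the values and gradients of a convex function on $\mathbb R^2$ with $L$-Lipschitz gradient.

Let $\varphi(t)=\int_0^t(2\theta-1)$. This function is 1-Lipschitz and vanishes at 0 and 2. On its graph, prescribe the values and gradients of $2t^2-y^2$. The left side above is $2\Delta t^2-\Delta\varphi^2\ge\Delta t^2$, while $|\Delta\xi|^2\le20\Delta t^2$. So an extension $\Gamma$ exists.

The function $F=\Gamma+t^2+y^2$ is strongly convex and $C^{1,1}$, and $F_y(t,\varphi(t))=0$. Since $\varphi$ is a feasible path and minimizes the running cost at each time, it is the minimizer of (4.1). Proposition 6.1 gives the required system, with $g^*=0$.

Now start a law $u\in U_R$ at $s_0$. Dynkin's formula and (6.1) give

$$g^uET_1=E\int_0^{T_1}\big[\nabla V_\alpha\cdot(\lambda-\mu)-c(\mu_1+\mu_2)+\mathcal H_\alpha V_\alpha\big]ds .$$

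The integrand is nonnegative. If $g^u=0$, it vanishes at almost all times, almost surely.

With positive probability, the first modes visited are 011, 001, 000, 100, and the last of these persists for two time units. This sojourn starts with empty buffers and precedes $T_1$. During these two time units, the vanishing of the integrand forces $\lambda_1+\lambda_2=1$, and $\dot y=\operatorname{sgn}(\varphi-y)$ where $y\ne\varphi$. Since $|\varphi'|\le1$, the distance $|y-\varphi|$ cannot increase. Hence $y=\varphi$, and $\lambda_1=\theta$ almost everywhere. This contradicts right-continuity. ∎

For example, let $\theta$ be the indicator of a set of measure 1 which, like its complement, has positive measure in every subinterval of $[0,2]$. The only optimal way of filling the empty buffers then sends the entire flow to one buffer at almost every instant, yet uses both buffers in every time interval.

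# 8. CHARACTERIZATION OF BALANCED SWITCHING CURVES

We now take $\bar\mu=1/2$, so that $\delta_{111}=0$, and prove the converse of Theorem 5.1(b). We need an approximation lemma. It is based on taut strings, whose relation to total variation is classical (see Ref. 12).

**Lemma 8.1:** Let $\varphi$ be 2-periodic and locally $W^{1,2}$. For $h=1,\frac12,\frac14,\dots$ there are smooth 2-periodic functions $\varphi_h$, with $|\varphi_h-\varphi|\le h$, such that

$$w=1+\sup_h|\varphi_h'|^2+\sum_hh|\varphi_h''|$$

is integrable over a period.

**Proof:** Let $\xi_h$ minimize $\int_0^2\xi'^2$ among periodic functions with $|\xi-\varphi|\le h/2$. Denote the minimum by $\mathcal E_h$, so that $\mathcal E_h\le\int_0^2\varphi'^2$. One-sided variations show that $\xi_h$ is locally concave off the upper wall $\varphi+h/2$, and locally convex off the lower wall. Thus $\xi_h''$ is a finite measure, positive only at upper contacts and negative only at lower contacts. Consequently,

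$$\mathcal E_{h/2}-\mathcal E_h\ge2\int\xi_h'(\xi_{h/2}'-\xi_h')=2\int(\xi_h-\xi_{h/2})\,d\xi_h'\ge\frac h2\|\xi_h''\|,$$

where the norm is the total variation over a period. Summing gives $\sum_hh\|\xi''_h\|<\infty$.

Suppose that $\xi_h'$ is continuous at $t$, with $\xi_h'(t)>\sigma>0$. Let $(a,b)$ be the maximal interval around $t$ on which $\xi_h'>\sigma$ almost everywhere. By maximality, $\xi_h$ is not locally concave at $a$ and not locally convex at $b$. So $a$ is an upper contact and $b$ is a lower contact, and $\varphi(b)-\varphi(a)>\sigma(b-a)$. Negative slopes are symmetric. Hence $|\xi_h'|\le\mathcal M\varphi'$ almost everywhere, where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator.

Obtain $\varphi_h$ by convolving $\xi_h$ with a sufficiently narrow, smooth, symmetric decreasing kernel. Then $\int_0^2|\varphi_h''|\le\|\xi_h''\|$ and $|\varphi_h'|\le\mathcal M\mathcal M\varphi'$. The last function is square integrable over a period. ∎

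**Theorem 8.1:** Let $N_1=N_2=\lambda^*=1$ and $\mu_1^*=\mu_2^*=1/2$. A function $\varphi$ on $[0,2]$ equals $\varphi_{111}$ for some system with these capacities satisfying (D) if and only if $\varphi\in W^{1,2}[0,2]$ and $|\varphi(t)|\le\min(t,2-t)$.

**Proof:** Necessity is Theorem 5.1(b). For sufficiency, extend $\varphi$ periodically and apply Lemma 8.1.

*Step 1: A function with the prescribed minimizers.* Let $\chi$ be the even $C^{1,1}$ function which vanishes on $[-1,1]$, with $\chi''=1$ for $1<|z|<6$ and $\chi''=0$ elsewhere. Then $|\chi'|\le5$. Put $z_h=(y-\varphi_h(t))/h$ and

$$S(t,y)=\sum_hh^3\int_0^{|z_h|}\chi(z)\,dz,\qquad\Theta(t,y)=\sum_hh^2\chi(z_h).$$

Since $\sum_hh\sup|\varphi_h'|\le\sum_hh\int_0^2|\varphi_h''|<\infty$, both series converge in $C^1(K)$.

In every nonzero term, $z_h$ has the sign of $y-\varphi(t)$. If $(t,y)\in K$ and $y\ne\varphi(t)$, some $h$ satisfies $2h<|y-\varphi(t)|\le4h$, and for this $h$ we have $1<|z_h|\le5$. It follows that $|S_y|=\Theta$ and that $S_y$ has the sign of $y-\varphi(t)$.

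The Hessian of a term of $\Theta$ is the quadratic form

$$\chi''(z_h)(dy-\varphi_h'dt)^2-h\chi'(z_h)\varphi_h''\,dt^2 .$$

At almost every point, at least one term has $\chi''=1$. Also, $(dy-\varphi_h'dt)^2\ge\frac12dy^2-\varphi_h'^2dt^2$. Passing to the limit in the partial sums gives, in the sense of distributions,

$$D^2\Theta\ge\tfrac12dy^2-5w\,dt^2,\qquad\pm D^2S\le C(dy^2+w\,dt^2). \tag{8.1}$$

The second bound holds because the Hessian of a term of $S$ is bounded in absolute value by $5h(dy-\varphi_h'dt)^2+Ch|\varphi_h''|dt^2$.

Define $k$ by $k''=6w$ and $k(0)=k'(0)=0$, and put $A=k'(2)+1$. Then $k$ is $C^1$, convex and nondecreasing, and $\Theta+k$ is strongly convex.

*Step 2: The cost-to-go.* Set $V_{100}=V^\uparrow$ and

$$V_{111}=S+\frac{k(t)-At}\epsilon,\qquad V_{110}=V_{101}=V^\uparrow+4\int_t^2\big[k(s)-k(2)+A(2-s)\big]ds,$$

$$V_{011}=V_{011}^\downarrow+J,\qquad J=\int_0^tk+\int_0^{|y|}k .$$

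In the remaining three modes, use $V_\alpha^\downarrow$. All these functions except $V_{111}$ are $C^{1,1}$.

For small $\epsilon$ and then large $c$, all eight functions are strictly decreasing and attainable. In mode 111, use full rates, move $y$ to $\varphi(t)$ and stay there; $t$ remains constant. In modes 110 and 101, the added integrand is nonnegative and vanishes at 2, so the controls for $V^\uparrow$ still work. In mode 011, the derivatives $\partial_iJ=k(t)\pm\operatorname{sgn}(y)k(|y|)$ are nonnegative and vanish at $x_i=0$, so draining still works. Note also that $J$ is convex.

*Step 3: The costs.* Choose $M$ so that $M\sum_i(x_i+x_i^2)-J$ is strongly convex and has positive partial derivatives on $K$. For $\alpha_0=1$, formula (6.1) gives

$$f_{111}=\Theta+3k+3\epsilon S+\cdots,\qquad f_{100}=\mathcal H_{100}V^\uparrow+\cdots,$$

$$f_\alpha=\mathcal H_\alpha V^\uparrow+k-\epsilon S+\cdots\quad(\alpha=110,\,101).$$

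In each case the omitted terms are $\epsilon ct$, a constant, a fixed linear function, and $\epsilon$ times a fixed $C^{1,1}$ function. By (8.1), these costs are convex for small $\epsilon$. They are then increasing for large $c$.

For $\alpha_0=0$, formula (6.2) acquires the extra term $-\epsilon J$ in modes 001 and 010, and $k+2\epsilon J$ in mode 011. Since $a_1-a_0$ is convex and nondecreasing, the choice of $M$ makes these costs strongly convex, with positive partial derivatives, before the terms in $r_0$ are added. Those terms are $C^{1,1}$, except for $-r_0V_{111}$ in mode 011. The Hessian of $V_{111}$ is bounded by a multiple of $dy^2+w\,dt^2$, so for small $r_0$ this term is absorbed by $k$ and by strong convexity. Thus all costs are convex and increasing for small $r_0$, and they are Lipschitz.

By Lemma 6.1, $V^*-V$ is constant. The sign of $S_y$ shows that $\varphi_{111}=\varphi$. ∎

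In particular, balanced switching curves are Hölder continuous of order $1/2$, and need not be so of any higher order.

# 9. CONCLUSIONS – GENERALIZATIONS

Under assumption (D), the switching curves of Ref. 1 are more than continuous, and their regularity depends on whether the total content moves. When it is stationary, the curve solves a family of static convex problems and has a square integrable slope. When it moves, each decision takes account of a range of future contents, and the exponent improves from 2 to weak 3 on interior arcs. Neither exponent can be raised. Even a monotone switching curve, with costs of class $C^{1,1}$, does not ensure that an optimal law exists in $U_R$.

Proposition 4.1 uses only a scalar control with bounded speed and a jointly convex running cost that is strongly convex in the controlled variable. It therefore applies to other planar fluid problems that reduce locally to (4.1).

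Several questions remain open. Our examples use nonlinear costs that depend on the mode, together with small transition rates and a large throughput reward. They do not show that the same irregularities occur for every choice of rates, or for costs independent of the mode. In the unbalanced case, we have neither extended the estimate up to the boundary nor described the exact class of curves that occur. With three or more buffers the ordering of paths in Lemma 4.1(c) is lost, and the regularity of the switching surfaces will require a different argument.
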